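\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\St}{\mathtt{S}}
\newcommand{\It}{\mathtt{I}}
\newcommand{\N}{\mathtt{N}}
\newcommand{\T}{\mathtt{T}}
\newcommand{\mus}{\mu_{\mathtt{S}}}
\newcommand{\mui}{\mu_{\mathtt{I}}}
\newcommand{\betap}{\beta_{\mathtt{P}}}
\newcommand{\betau}{\beta_{\mathtt{U}}}
\newcommand{\cp}{C_{\mathtt{P}}}
\newcommand{\cu}{C_{\mathtt{U}}}
\newcommand{\ysw}{y_{\mathtt{sw}}}
\newcommand{\gsw}{\gamma_{\mathtt{sw}}}

\title{\bf Silence or a Threshold Alert: Optimal Persuasion in Well-Mixed
SIS Epidemics When Infected Agents Prefer Protection}
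\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a well-mixed susceptible-infected-susceptible (SIS) epidemic in which
myopic agents decide on protection after receiving a signal about their own
infection state. The sender observes a possibly noisy test and may use any
signal space. Assuming that an agent who knows it is infected prefers
protection, we prove that one of two schemes minimizes the equilibrium
infection level: revealing nothing, or a threshold alert with the largest
credible false alarm rate. For an exact test, an explicit threshold on the
recovery rate decides between them, and some optimal scheme alerts every
infected agent. This removes the high protection cost assumption from a theorem
of Maitra, Hota and Par\'e, and answers a question they left open. When, in
addition, agents reach equilibrium instantaneously, we derive a dynamic signal
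that minimizes the infection level at all times simultaneously. For the
opposite case, in which infected agents strictly prefer to stay unprotected, we
find the optimal static signal when the sender can select the equilibrium.
\end{abstract}

\section{Introduction}

When a disease spreads without symptoms, individuals must decide on protective
measures without knowing whether they carry it. An authority that runs a
testing program or an exposure notification service can influence these
decisions through what it discloses. False alarms induce healthy people to
protect themselves, but too many of them cause the alarm to be ignored.
Bayesian persuasion \cite{KG,BM} provides a language for this trade-off.

Earlier work on information design for epidemics includes the disclosure of
disease severity or workplace risk \cite{PK,SAJ}. Signals about an agent's own
state in an SIS epidemic were introduced by Hota, Satapathi and Maitra
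\cite{HSM}, who characterized the stationary Nash equilibrium (SNE) for binary
signals that alert every infected agent. A discrete-time version, in which
recommendations minimize the infected proportion at the next step, is solved in
closed form under suitable assumptions in \cite{DT}.\footnote{We could consult
only part of the abstract of \cite{DT}. Lemmas \ref{lem:cand} and
\ref{lem:key} solve the continuous-time counterpart of its one-step problem,
and we claim no priority for the cases treated there.}

The closest result is due to Maitra, Hota and Par\'e \cite{MHP}. Within the
class of signals of \cite{HSM}, they proved that the largest credible false
alarm rate is optimal, provided that protection is expensive and recovery is
slow. They also gave a numerical example with cheaper protection in which this
signal is not optimal and infection increases with the accuracy of the signal.
They left open whether alerting every infected agent is optimal.

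In this work, we optimize over all signaling schemes and allow the sender's own
information to be noisy. Our main assumption is that infected agents prefer
protection. We first show that either silence or a threshold alert is optimal
(Theorem \ref{thm:static}). The reason is that the incentive to follow an alert
is strictly convex along the level curves of the effective infection rate. For
an exact test, we determine which scheme is better and settle the question of
\cite{MHP} (Theorem \ref{thm:exact}). This yields a necessary and sufficient
condition for the signal of \cite{MHP} to be optimal, and a sharp factor of two
on its loss otherwise (Corollary \ref{cor:max}). Theorem \ref{thm:reverse}
treats infected agents who strictly prefer not to protect, at the equilibrium
most favorable to the sender. Finally, under the main assumption, we find the
optimal dynamic signal for agents who are in equilibrium at every instant
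(Theorem \ref{thm:dyn}). We do not solve the control problem with finite-speed
learning that is studied numerically in \cite{MHP}.

\section{SIS Epidemic under Bayesian Persuasion}

We use the dynamics and payoffs of \cite{HSM,MHP} with a larger class of
signals. Each agent in a unit mass is susceptible ($\St$) or infected ($\It$),
and the infected proportion $y\in(0,1)$ is publicly known. An infected agent
transmits at rate $\betap>0$ if protected and at rate $\betau>\betap$
otherwise, and recovers at rate $\gamma>0$. Protection multiplies the infection
risk of a susceptible agent by $\alpha\in(0,1)$. Protection costs $\cp>0$, an
unprotected infected agent pays $\cu>0$, and becoming infected causes a loss
$L>0$. We write
\[
 k:=(1-\alpha)L,\qquad \delta:=\betau-\betap,\qquad D:=\cu-\cp .
\]
Let $u$ and $v$ be the protected fractions of the susceptible and the infected
agents, respectively. Then
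\begin{equation}\label{eq:sis}
 \dot y=\big((1-y)\,w(u,v)-\gamma\big)y,\qquad
 w(u,v):=\big(1-(1-\alpha)u\big)B(v),\qquad B(v):=\betau-\delta v .
\end{equation}
The effective infection rate $w$ is strictly decreasing in each argument.

For each agent, the sender observes a \emph{test} outcome with law $Q_\St$ or
$Q_\It$, according to the agent's state. Define
\[
 Z:=\Big\{\Big(\int\phi\,dQ_\St,\int\phi\,dQ_\It\Big):
 0\le\phi\le1\text{ measurable}\Big\},\qquad
 \rho(u):=\max\{v:(u,v)\in Z\}.
\]
We use the following standard facts \cite[Section 3.2]{LR}. The set $Z$ is
compact, convex and symmetric about $(\frac12,\frac12)$, and it contains the
diagonal of $[0,1]^2$. Hence the receiver operating characteristic $\rho$ is
continuous, concave and nondecreasing, with $\rho(u)\ge u$. By the
Neyman--Pearson lemma, $(u,\rho(u))$ is attained by a possibly randomized
threshold on the likelihood ratio. The test is \emph{exact} if it reveals the
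state, as in \cite{HSM,MHP}. In that case $Z=[0,1]^2$ and $\rho\equiv1$.

A \emph{scheme} is a Markov kernel from test outcomes to an arbitrary
measurable space of signals $x$. Let $p_\St$ and $p_\It$ be the densities of
the two resulting signal laws with respect to their sum. A \emph{binary scheme}
has signals $\bar\St$ and $\bar\It$ (the alert), and is described by
$\mus:=\mathbb P[\bar\St\mid\St]$ and $\mui:=\mathbb P[\bar\It\mid\It]$. It is
available exactly when $(1-\mus,\mui)\in Z$.

An agent who receives $x$ forms the posterior
$\pi^+[\It|x]=yp_\It(x)/\big(yp_\It(x)+(1-y)p_\St(x)\big)$. Its expected gain
from protection is
\[
 \Delta U[x]=(1-\pi^+[\It|x])\big(kB(v)y-\cp\big)+\pi^+[\It|x]\,D .
\]
This gain has the sign of
\begin{equation}\label{eq:sign}
 p_\St(x)\,\eta(y,v)+p_\It(x)\,\theta(y),\qquad\text{where}\quad
 \eta(y,v):=kB(v)-\frac{\cp}{y},\quad \theta(y):=\frac{D}{1-y}.
\end{equation}
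A strategy specifies the fraction $z(x)$ of the recipients of $x$ who remain
unprotected, and thereby generates a pair $(u,v)\in Z$. It is a \emph{Nash
response at $y$} if, almost everywhere, $z(x)=0$ when $\Delta U[x]>0$ and
$z(x)=1$ when $\Delta U[x]<0$. Integrating \eqref{eq:sign} gives the equivalent
condition
\begin{equation}\label{eq:nash}
 G(y,u,v):=u\,\eta(y,v)+v\,\theta(y)\ \ge\ u'\eta(y,v)+v'\theta(y)
\end{equation}
for every pair $(u',v')$ generated by a strategy under the same scheme. An
\emph{SNE} consists of $y\in(0,1)$ and a Nash response at $y$ such that
$(1-y)w(u,v)=\gamma$.

For an exact test with $D>0$ and $\gamma<\alpha\betap$, let $\mus^{\max}$ be
the smallest $\mus\in[0,1]$ such that $G(y,1-\mus,1)\ge0$ at
$y=1-\gamma/w(1-\mus,1)$. This is the quantity defined in \cite{HSM,MHP}, whose
function $g(0,\mus)$ equals $y(1-y)G(y,1-\mus,1)$. The result that we
strengthen is stated below. Our proofs do not use it.

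\begin{theorem}[{\cite[Theorem 2]{MHP}}]\label{thm:old}
Let the test be exact, $\cp<\cu$, $\gamma<\alpha\betap$ and
$\cp>k(\betau-\gamma)$. Among binary schemes with $\mui=1$, the infected
proportion at the SNE is smallest at $\mus=\mus^{\max}$.
\end{theorem}

\section{Optimal Static Signal}

The sender now fixes one scheme so as to minimize the infected proportion at
the SNE. Our main result uses the following assumptions.

\begin{assumption}\label{as:cost}
Infected agents prefer protection, i.e., $\cp<\cu$.
\end{assumption}

\begin{assumption}\label{as:end}
The recovery rate satisfies $\gamma<B(\rho(0))$. For an exact test, this reads
$\gamma<\betap$.
\end{assumption}

\begin{remark}
Under Assumption \ref{as:cost}, Assumption \ref{as:end} excludes only the case
in which the sender can eradicate the disease. Indeed, under the threshold
alert $(\mus,\mui)=(1,\rho(0))$, alerted agents know that they are infected and
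protect. If $\gamma\ge B(\rho(0))$, every Nash response then has $w\le\gamma$,
so that $\dot y\le-\gamma y^2$.
\end{remark}

\subsection{Arbitrary Tests}

The first lemma is the usual reduction to obedient recommendations
\cite{KG,BM}. It holds for either sign of $D$.

\begin{lemma}\label{lem:obey}
The pair $(u,v)$ of a Nash response at $y$ satisfies $G(y,u,v)\ge0$ and
$D(v-u)\ge0$. Conversely, suppose that $(u,v)\in Z$ and
\begin{equation}\label{eq:obey}
 G(y,u,v)\ge\max\{0,\ \eta(y,v)+\theta(y)\}.
\end{equation}
Then protecting exactly upon $\bar\It$ is a Nash response at $y$ to the binary
scheme $(\mus,\mui)=(1-u,v)$.
\end{lemma}

\begin{proof}
Strategies that ignore the signal generate all pairs $(t,t)$. Taking $t=0$ and
$t=u$ in \eqref{eq:nash} gives the first claim. In the binary scheme,
$\Delta U[\bar\It]$ has the sign of $G$, and $\Delta U[\bar\St]$ has the sign
of $\eta+\theta-G$, whenever these signals occur. This gives the converse.
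\end{proof}

The next lemma shows that equilibrium selection plays no role under Assumption
\ref{as:cost}.

\begin{lemma}\label{lem:unique}
Suppose Assumption \ref{as:cost} holds. Let $z_1,z_2$ be Nash responses to the
same scheme at $y_1\le y_2$, with pairs $(u_1,v_1)$ and $(u_2,v_2)$. If
$w(u_1,v_1)<w(u_2,v_2)$, then $y_1=y_2$, $v_1=v_2$ and $\eta(y_1,v_1)=0$. In
particular, all SNEs of a scheme have the same infected proportion.
\end{lemma}

\begin{proof}
Write $\eta_i=\eta(y_i,v_i)$ and $\theta_i=\theta(y_i)$, so that
$0<\theta_1\le\theta_2$. Suppose $v_1<v_2$. Then $u_1>u_2$, and \eqref{eq:nash}
gives $(u_1-u_2)\eta_1\ge(v_2-v_1)\theta_1>0$. Thus $\eta_1>0$, so everyone
protects under $z_1$. This contradicts $v_1<v_2$.

Therefore $v_1\ge v_2$, and hence $\eta_1\le\eta_2$. Suppose $\eta_1<\eta_2$.
Then $p_\St\eta_1+p_\It\theta_1\ge0$ implies $p_\St\eta_2+p_\It\theta_2>0$. So
$z_2\le z_1$ almost everywhere, which contradicts the ordering of the rates.
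Thus $\eta_1=\eta_2$, which forces $y_1=y_2$ and $v_1=v_2$. Now $u_1>u_2$, and
both pairs maximize the same linear function in \eqref{eq:nash}. Hence
$\eta_1=0$.

Finally, two SNEs with $y_1<y_2$ would have rates
$\gamma/(1-y_1)<\gamma/(1-y_2)$, which we have just excluded.
\end{proof}

We now introduce the two candidates, labeled $\N$ (no information) and $\T$
(threshold). Let $R_\N(u):=u$ and $R_\T(u):=\rho(u)$. Under Assumption
\ref{as:cost}, define for $j\in\{\N,\T\}$
\begin{equation}\label{eq:cand}
 u_j(y):=\max\{u\in[0,1]:G(y,u,R_j(u))\ge0\},\qquad
 W_j(y):=w\big(u_j(y),R_j(u_j(y))\big).
\end{equation}
The maximum exists because the set is closed and contains $0$. The
\emph{silent scheme} is $(\mus,\mui)=(0,1)$, which sends everyone the same
signal. The \emph{threshold scheme tuned to $y$} is
$(\mus,\mui)=\big(1-u_\T(y),\rho(u_\T(y))\big)$. Its false alarm rate $u_\T(y)$
is the largest at which alerted agents are still willing to protect.

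\begin{lemma}\label{lem:cand}
Suppose Assumption \ref{as:cost} holds. Each $W_j$ is continuous and
nonincreasing on $(0,1)$, and tends to $B(R_j(0))$ as $y\to0$. At $y$, the
silent scheme ($j=\N$) and the threshold scheme tuned to $y$ ($j=\T$) admit a
Nash response, and every Nash response has effective rate $W_j(y)$.
\end{lemma}

\begin{proof}
For $a\in(0,1]$, consider the continuous function
\[
 H(y,a):=\frac{G(y,a,R_j(a))}{a}=\eta(y,R_j(a))+\theta(y)\frac{R_j(a)}{a}.
\]
It is strictly increasing in $y$ and tends to $-\infty$ as $y\to0$. Since $R_j$
is nondecreasing, concave and nonnegative, both terms are nonincreasing in $a$.
Let $a<a'$. If $R_j(a)<R_j(a')$, the first term drops strictly, and otherwise
the second does. So $H$ is strictly decreasing in $a$.

Consequently, $u_j(y)-a$ has the sign of $H(y,a)$ for every $a\in(0,1)$. It
follows that $u_j$ is nondecreasing and tends to $0$ as $y\to0$. It is
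continuous because the sets $\{u_j>a\}$ and $\{u_j<a\}$ are open. This proves
the claims on $W_j$.

Put $u=u_j(y)$ and $v=R_j(u)$. If $u=1$, then $v=1$ and $G=\eta+\theta\ge0$. If
$u<1$, then $\eta(y,R_j(a))+\theta(y)\le H(y,a)<0$ for all $a>u$, and letting
$a\downarrow u$ gives $\eta(y,v)+\theta(y)\le0$. Thus \eqref{eq:obey} holds in
both cases. For $j=\T$, Lemma \ref{lem:obey} supplies a Nash response with pair
$(u,v)$. For $j=\N$, \eqref{eq:obey} reads
$u(\eta+\theta)\ge\max\{0,\eta+\theta\}$, which is \eqref{eq:nash} for the
silent scheme.

If $u<1$, then $\eta(y,v)<0$, so Lemma \ref{lem:unique} excludes a response
with a different rate. If $u=1$, the scheme is silent and all its pairs lie on
the diagonal. Different rates would then require different values of $v$, which
Lemma \ref{lem:unique} also excludes.
\end{proof}

The central step is that no scheme improves on both candidates.

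\begin{lemma}\label{lem:key}
Suppose Assumption \ref{as:cost} holds. The pair $(u,v)$ of any Nash response
at $y$, to any scheme, satisfies
\[
 w(u,v)\ge W(y):=\min\{W_\N(y),W_\T(y)\}.
\]
Equality holds only if $(u,v)=\big(u_j(y),R_j(u_j(y))\big)$ for some $j$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:obey}, $u\le v\le\rho(u)$ and $G(y,u,v)\ge0$. Let $c=w(u,v)$.
If $c>w(0,\rho(0))$, then $c>W_\T(y)$ and we are done. Otherwise, for each $j$
there is a unique point $(a_j,b_j)$ on the graph of $R_j$ with $w(a_j,b_j)=c$,
because $w$ is continuous and strictly decreasing along that graph.

We claim that $b_\N\le v\le b_\T$. If $v<b_\N$, then $u\le v<a_\N$, so
$w(u,v)>c$. If $v>b_\T$, then $\rho(u)>\rho(a_\T)$, so $u>a_\T$ and $w(u,v)<c$.
Both are impossible.

Parametrize the level curve $w(u',v')=c$ by $\beta=B(v')$. Then
$u'=(1-c/\beta)/(1-\alpha)$ and $v'=(\betau-\beta)/\delta$, so that
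\begin{equation}\label{eq:convex}
 G(y,u',v')=\frac{1}{1-\alpha}\Big(1-\frac c\beta\Big)
 \Big(k\beta-\frac{\cp}{y}\Big)+\theta(y)\frac{\betau-\beta}{\delta}.
\end{equation}
The right side is an affine function of $\beta$ plus
$c\,\cp/\big((1-\alpha)y\beta\big)$. It is therefore strictly convex in
$\beta$.

If $(u,v)=(a_j,b_j)$ for some $j$, then $a_j\le u_j(y)$ by \eqref{eq:cand}.
Hence $c\ge W_j(y)$, with equality only if $a_j=u_j(y)$. Otherwise
$b_\N<v<b_\T$, and strict convexity gives $G(y,a_j,b_j)>G(y,u,v)\ge0$ for some
$j$. Since $v<1$, we have $c>w(1,1)$ and thus $a_j<1$. By continuity,
$u_j(y)>a_j$, and therefore $c>W_j(y)$.
\end{proof}

By Lemma \ref{lem:cand}, $(1-y)W_j(y)$ decreases strictly and continuously from
$B(R_j(0))$ to $0$. Under Assumption \ref{as:end}, there is thus a unique
$y_j\in(0,1)$ with
\begin{equation}\label{eq:yj}
 (1-y_j)W_j(y_j)=\gamma,\qquad j\in\{\N,\T\}.
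\end{equation}
We can now state the main result.

\begin{theorem}\label{thm:static}
Suppose Assumptions \ref{as:cost} and \ref{as:end} hold, and let the test be
arbitrary. The smallest infected proportion over all schemes and all their SNEs
is
\[
 y^\star=\min\{y_\N,y_\T\}.
\]
The silent scheme and the threshold scheme tuned to $y_\T$ both have an SNE,
and all their SNEs have infected proportion $y_\N$ and $y_\T$, respectively.
Any SNE of any scheme that attains $y^\star$ has the pair
$\big(u_j(y^\star),R_j(u_j(y^\star))\big)$ for some $j$ with $y_j=y^\star$.
\end{theorem}

\begin{proof}
The function $(1-y)W(y)$ is strictly decreasing and equals $\gamma$ at
$y^\star$. At any SNE, Lemma \ref{lem:key} gives
$\gamma=(1-y)w(u,v)\ge(1-y)W(y)$. Hence $y\ge y^\star$, and the equality case
follows from that of Lemma \ref{lem:key}. By Lemma \ref{lem:cand} and
\eqref{eq:yj}, the two schemes have SNEs at $y_\N$ and $y_\T$. By Lemma
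\ref{lem:unique}, they have none at any other level.
\end{proof}

\subsection{Exact Tests}

For an exact test, the two candidates can be compared explicitly. Under
Assumption \ref{as:cost}, $\eta(y,1)+\theta(y)$ increases strictly from
$-\infty$ to $\infty$ on $(0,1)$. Let $\bar y$ be its zero, which solves
$(1-y)(\cp-k\betap y)=Dy$. For $y\in(0,\bar y]$, define
\begin{align*}
 m(y)&:=1-\frac{Dy}{(1-y)(\cp-k\betap y)},\qquad
 r(y):=\frac{\cp-k\betap y}{k\delta y},\\
 \Phi(y)&:=\big(\alpha\delta+(1-\alpha)\betap\big)r(y)
 +(1-\alpha)\delta\,m(y)r(y)^2-(1-\alpha)\betap .
\end{align*}
On $(0,\bar y)$, the functions $m$ and $r$ are positive and strictly
decreasing, with $m<1$ and $m(\bar y)=0$. So $\Phi$ is strictly decreasing, and
it tends to $\infty$ as $y\to0$. Let $\ysw$ be the zero of $\Phi$ in
$(0,\bar y)$ if there is one, and let $\ysw:=\bar y$ otherwise. In the first
case, $\ysw$ is a root of $y^2(1-y)\Phi(y)$, a polynomial of degree at most
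three. Finally, set
\[
 \bar\gamma:=(1-\bar y)\alpha\betap,\qquad
 \gsw:=(1-\ysw)\betap\big(\alpha+(1-\alpha)m(\ysw)\big).
\]
These numbers do not depend on $\gamma$, and $\bar\gamma\le\gsw<\betap$.

\begin{theorem}\label{thm:exact}
Let the test be exact, $\cp<\cu$ and $\gamma<\betap$. The following binary
schemes are optimal among all schemes.
\begin{enumerate}
\item If $\gamma\le\bar\gamma$, then $(\mus,\mui)=(0,1)$ is optimal, and
$y^\star=y_\N=y_\T=1-\gamma/(\alpha\betap)$.
\item If $\bar\gamma<\gamma\le\gsw$, then $(\mus,\mui)=(0,1)$ is optimal, and
$y^\star=y_\N\le y_\T$, with equality only at $\gamma=\gsw$.
\item If $\gamma>\gsw$, then $(\mus,\mui)=(m(y_\T),1)$ is optimal, and
$y^\star=y_\T<y_\N$.
\end{enumerate}
In particular, some optimal scheme has $\mui=1$. Moreover, for
$\gamma>\bar\gamma$, the level $y_\T$ is the smaller root of
\begin{equation}\label{eq:quad}
 (1-\gamma/\betap-y)(\cp-k\betap y)=(1-\alpha)Dy .
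\end{equation}
\end{theorem}

\begin{proof}
For $y\ge\bar y$ we have $G(y,1,1)\ge0$, so $W_\N=W_\T=\alpha\betap$. For
$y<\bar y$, we have $\eta(y,1)=-k\delta r$ and $\theta(y)=k\delta r(1-m)$.
Therefore
\[
 G(y,u,1)=k\delta r\,(1-m-u),\qquad G(y,u,u)=k\delta u\,(1-u-mr).
\]
It follows that
\begin{equation}\label{eq:explicit}
 1-u_\T=m,\qquad 1-u_\N=\min\{1,mr\},\qquad
 W_\T=\betap\big(\alpha+(1-\alpha)m\big).
\end{equation}
If $mr\le1$, then
\[
 W_\N-W_\T=\big(\alpha+(1-\alpha)mr\big)(\betap+\delta mr)
 -\betap\big(\alpha+(1-\alpha)m\big)=m\,\Phi .
\]
If $mr>1$, then $W_\N=\betau>W_\T$, and also $\Phi>0$ because $r>1$. We
conclude that
\begin{equation}\label{eq:cross}
 W_\T<W_\N\text{ on }(0,\ysw),\qquad W_\N<W_\T\text{ on }(\ysw,\bar y),
 \qquad W_\N=W_\T\text{ elsewhere}.
\end{equation}

By \eqref{eq:yj}, $y_\N-y_\T$ has the sign of $W_\N(y_\T)-W_\T(y_\T)$. The
strictly decreasing function $(1-y)W_\T(y)$ takes the values
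$\bar\gamma,\gsw,\gamma$ at $\bar y,\ysw,y_\T$. So the three cases correspond
to $y_\T\ge\bar y$, $\ysw\le y_\T<\bar y$ and $y_\T<\ysw$. They now follow from
\eqref{eq:cross} and Theorem \ref{thm:static}.

For $\gamma>\bar\gamma$, substituting \eqref{eq:explicit} into \eqref{eq:yj}
gives \eqref{eq:quad}. Its left side minus its right side is a convex quadratic
that is negative at $\cp/(k\betap)$. Since $y_\T<\bar y<\cp/(k\betap)$, the
level $y_\T$ is the smaller root.
\end{proof}

Silence can be better because it leaves some infected agents unprotected. This
raises the risk faced by susceptible agents, and more of them protect in
response. A related effect of testing on voluntary distancing appears in
\cite{AMMO}. The next result contains Theorem \ref{thm:old} and gives the exact
range of its conclusion.

\begin{corollary}\label{cor:max}
Let the test be exact, $\cp<\cu$ and $\gamma<\alpha\betap$. The scheme
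$(\mus^{\max},1)$ yields the infected proportion $y_\T$. It is optimal among
all schemes if and only if $\gamma\notin(\bar\gamma,\gsw)$, and this holds
whenever $\cp>k(\betau-\gamma)$. In all cases $y_\T<2y^\star$, and the constant
$2$ cannot be lowered.
\end{corollary}

\begin{proof}
The function $G(y,\cdot,1)$ is affine and positive at $0$. Hence, for
$y=1-\gamma/w(u,1)$,
\[
 G(y,u,1)\ge0\iff u\le u_\T(y)\iff\gamma\ge(1-y)W_\T(y)\iff y\ge y_\T .
\]
So $\mus^{\max}=1-u_\T(y_\T)$, and the criterion follows from Theorem
\ref{thm:exact}. Since $y_\T<1-\gamma/\betau$, the condition
$\cp>k(\betau-\gamma)$ implies $\cp>k\betau y_\T$. Then either
$y_\T\ge\bar y$, or $r(y_\T)>1$ and hence $\Phi(y_\T)>0$. In both cases
$\gamma\notin(\bar\gamma,\gsw)$.

For the bound, we may assume $y_\N<y_\T$, so that $y_\T<\bar y$. Let
$t=u_\N(y_\N)$. We have $t>0$ because $y_\N<1-\gamma/\betau$. Thus
$\eta(y_\N,t)+\theta(y_\N)\ge0$, and
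\[
 kB(t)y_\N\ge\cp-\frac{Dy_\N}{1-y_\N}>\cp-\frac{Dy_\T}{1-y_\T}>k\betap y_\T .
\]
Consequently $1-y_\N=\gamma/w(t,t)<\betap/B(t)<y_\N/y_\T$. This gives
$y_\T<(1+y_\T)y_\N<2y_\N$.

For sharpness, take $\alpha=\epsilon$, $\betap=\epsilon^2$, $\delta=\frac12$,
$\gamma=(1-\epsilon)\epsilon^3$ and $\cp=k\betap$. As $D\to0$, we have
$\bar\gamma\to0$, and \eqref{eq:quad} gives
$y_\T\to1-\gamma/\betap>1-\epsilon$. For $y\ge\frac12$, we have
$1-u_\N(y)\le\betap(1-y)/(\delta y)\le2\epsilon^2$, by \eqref{eq:explicit} if
$y<\bar y$ and trivially otherwise. Hence
$W_\N(y)\le(1+2\epsilon)\epsilon^3/y$ for such $y$, and \eqref{eq:yj} gives
$y_\N\le(1+2\epsilon)/(2+\epsilon)$. Letting $\epsilon\to0$ completes the
proof.
\end{proof}

\subsection{Relaxing the Assumption $\cp<\cu$}

When $\cu<\cp$, agents protect only if they are sufficiently confident of being
susceptible. Lemma \ref{lem:unique} no longer applies, so we minimize over both
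the scheme and its SNEs.

Let $\Lambda$ be the lower boundary of $Z$. It is the graph of the
nondecreasing function $\ell(u):=1-\rho(1-u)$, followed by the vertical segment
from $(1,\ell(1))$ to $(1,1)$. Along this path from $(0,0)$ to $(1,1)$, the
quantity $\hat y(u,v):=1-\gamma/w(u,v)$ decreases strictly and continuously.
Call $(u,v)\in Z$ \emph{admissible} if $v\le u$, $\hat y(u,v)>0$ and
$G(\hat y(u,v),u,v)\ge0$.

\begin{theorem}\label{thm:reverse}
Let $\cu<\cp$ and $\gamma<\betau$, and let the test be arbitrary. Then
$\Lambda$ has a last admissible point $(u^\star,v^\star)$, and the smallest
infected proportion over all schemes and all their SNEs is
$\hat y(u^\star,v^\star)$. It is attained at an SNE of the scheme
$(\mus,\mui)=(u^\star,1-v^\star)$ in which exactly the recipients of $\bar\St$
protect.
\end{theorem}

\begin{proof}
The origin is admissible. Every other admissible pair has $u>0$, and hence
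$\eta\ge0$ because $\theta<0$. This gives $\hat y\ge\cp/(k\betau)$. So $\hat y$
is bounded away from $0$ on the admissible set. That set is therefore compact,
and $(u^\star,v^\star)$ exists.

By Lemma \ref{lem:obey}, the pair $(u,v)$ of an SNE at level $y$ is admissible.
The lower bound is trivial if this pair is the origin. Otherwise, let $(u',v')$
be the point of $\Lambda$ with the same value of $w$. If $u'<u$, then
$v'=\ell(u')\le\ell(u)\le v$, which contradicts the equality of the rates. So
$u'\ge u$ and $v'\le v$. Then $\eta(y,v')\ge\eta(y,v)\ge0$, and
$G(y,u',v')\ge G(y,u,v)\ge0$. Thus $(u',v')$ is admissible, and
$y\ge\hat y(u^\star,v^\star)$.

It remains to verify \eqref{eq:obey} at $(u^\star,v^\star)$. This is immediate
if the point is $(1,1)$. Otherwise, note that
$G=u(\eta+\theta)+(v-u)\theta\ge u(\eta+\theta)$ on $\Lambda$. If $\eta+\theta$
were positive at $(u^\star,v^\star)$, slightly later points would be
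admissible. Hence $\eta+\theta\le0\le G$. Lemma \ref{lem:obey}, with the two
signal labels exchanged, completes the proof.
\end{proof}

\section{Optimal Dynamic Signal}

We return to Assumptions \ref{as:cost} and \ref{as:end}, and let the scheme
vary with time in an arbitrary way. In \cite{MHP}, strategies adjust through a
learning dynamics. Here we assume instead that agents play a Nash response at
every instant. A \emph{trajectory} is a locally absolutely continuous function
$y:[0,\infty)\to(0,1)$ that satisfies \eqref{eq:sis} for almost every $t$,
where $(u(t),v(t))$ is the pair of a Nash response at $y(t)$ to the scheme in
force.

We show that the greedy policy is optimal. Results of this kind are known for
persuasion about an exogenous two-state Markov chain \cite{Ely,RSV}. In our
setting, the evolution of the state depends on the receivers' actions.

\begin{theorem}\label{thm:dyn}
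Suppose Assumptions \ref{as:cost} and \ref{as:end} hold, agents play a Nash
response at every instant, and $y(0)\in(0,1)$ is given. Consider the feedback
policy that uses the threshold scheme tuned to $y$ when $W_\T(y)<W_\N(y)$, and
the silent scheme otherwise.
\begin{enumerate}
\item The policy has a unique trajectory $y^\circ$. It is monotone and
converges to $y^\star$.
\item Every trajectory of every dynamic scheme from the same initial value
satisfies $y(t)\ge y^\circ(t)$ for all $t\ge0$. Hence the policy minimizes
$\int_0^Ty(t)\,dt$ for every $T$, and $\liminf_{t\to\infty}y(t)\ge y^\star$
under any dynamic scheme.
\item For an exact test, the policy is
\[
 \mui=1,\qquad
 \mus=\begin{cases}
 1-\dfrac{(\cu-\cp)\,y}{(1-y)\big(\cp-(1-\alpha)L\betap y\big)},&y<\ysw,\\[2ex]
 0,&y\ge\ysw,\end{cases}
\]
and it switches between the two branches at most once.
\end{enumerate}
\end{theorem}

\begin{proof}
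Let $F(\xi):=(1-e^\xi)W(e^\xi)-\gamma$ for $\xi<0$. By Lemma \ref{lem:cand},
$F$ is continuous, bounded and strictly decreasing, and it vanishes at
$\ln y^\star$. Since $F$ is negative near $0$, Peano's theorem gives a solution
$\xi^\circ<0$ of $\dot\xi=F(\xi)$ on $[0,\infty)$ with $\xi^\circ(0)=\ln y(0)$.
Put $y^\circ=e^{\xi^\circ}$.

For any trajectory, Lemma \ref{lem:key} shows that $\xi=\ln y$ satisfies
$\dot\xi\ge F(\xi)$ almost everywhere. At almost every time at which
$\xi^\circ>\xi$, we therefore have
\[
 \dot\xi^\circ-\dot\xi\le F(\xi^\circ)-F(\xi)<0 .
\]
Thus $\max\{\xi^\circ-\xi,0\}$ is nonincreasing. It vanishes at $t=0$, so
$y\ge y^\circ$ at all times. Applied to two solutions of $\dot\xi=F(\xi)$, the
same argument shows that they are unique forward in time.

By Lemma \ref{lem:cand}, the trajectories of the policy correspond exactly to
the solutions of $\dot\xi=F(\xi)$. By forward uniqueness, $\xi^\circ$ cannot
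cross $\ln y^\star$. Since $F$ is positive below this point and negative above
it, $\xi^\circ$ converges to it monotonically. This proves the first two
claims. The third follows from \eqref{eq:explicit}, \eqref{eq:cross} and the
monotonicity of $y^\circ$.
\end{proof}

\begin{remark}[Agents with memory]
Our agents condition only on their current signal, as in \cite{HSM,MHP}. For an
exact test, a remembered history is itself a signal in a larger space. So the
lower bound of Theorem \ref{thm:static} also applies to myopic agents with
perfect recall.

In Case 3 of Theorem \ref{thm:exact}, this bound remains attainable for such
agents, by alerts that hold the belief constant in the spirit of \cite{Ely}.
Write $y=y_\T$, $m=m(y)$, $\lambda=\betap y$ and $q=(1-m)(1-y)/y$. Alert an
agent as soon as it is infected. Alert an unalerted susceptible agent falsely
at rate $q\lambda$, and withdraw the alert of a susceptible agent at rate
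$(1+q)\lambda m/(1-m)$. Suppose that exactly the alerted agents protect. Then
the masses $m(1-y)$, $qy$ and $y$ of unalerted, alerted susceptible and
infected agents are stationary. Indeed, the first balances by the choice of
rates, the third by \eqref{eq:yj}, and the second by conservation of mass.

Let $M$ be the generator restricted to the two alerted states. Stationarity
reads $y\,(q,1)M=-\lambda m(1-y)\,(q,1)$, so $(q,1)$ is a left eigenvector of
$M$. Alerts begin with odds $q:1$ of being susceptible, and therefore keep
these odds for as long as they last. The posteriors given the full history thus
equal those of the static scheme, and obedience is a Nash response.
\end{remark}

\section{Numerical Results}

We evaluate the formulas for an exact test with $\alpha=0.45$, $\gamma=0.2$ and
$L=80$. The first two rows below use the parameters of the static examples in
\cite{MHP}. Values are rounded to three decimals.

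\begin{center}
\begin{tabular}{|cccc|ccc|c|}
\hline
$\betap$&$\betau$&$\cp$&$\cu$&$\mus^{\max}$&$y_\T$&$y_\N$&optimal $\mus$\\
\hline
0.5&0.65&25&32&0.566&0.475&0.582&$\mus^{\max}$\\
0.7&0.9&19&20&0.349&0.555&0.541&$0$\\
0.7&0.9&19&23&0.171&0.475&0.479&$\mus^{\max}$\\
\hline
\end{tabular}
\end{center}

Only the first row satisfies the cost condition of Theorem \ref{thm:old}. In
the second row, $(\bar\gamma,\gsw)\approx(0.134,0.282)$ contains $\gamma$, so
silence is optimal among all schemes. This agrees with the simulation in
\cite{MHP}. The third row shows that $\mus^{\max}$ can be optimal when the cost
condition fails.

For the second row, $\ysw\approx0.511$. Starting from a small infected
proportion, the policy of Theorem \ref{thm:dyn} is nearly truthful. It lowers
$\mus$ to about $0.68$ as $y$ rises to $\ysw$, and is silent from then on.

\section{Conclusions}

When infected agents prefer protection, the optimal static signal in a
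well-mixed SIS epidemic is either silence or a threshold alert, whatever test
the sender uses. For an exact test, the recovery rate decides between them, and
missed detections are never needed. If agents equilibrate instantaneously,
choosing between the same two schemes at the current infection level is optimal
at all times, and the long-run level equals the static optimum. We also solved
the static problem for $\cu<\cp$ under sender-preferred equilibrium selection.
We have not treated the tie $\cu=\cp$, networked populations, or dynamic
signals under finite-speed learning.

\end{document}
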